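\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}

\title{A short convergence proof for a multigrid correction scheme for the Steklov eigenvalue problem in inverse scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error estimates of Zhang, Bi and Yang for their multigrid correction scheme. The setting is theirs: the eigenvalue has ascent one, $k^2$ is not a Neumann eigenvalue, the coarsest mesh is fine enough, best approximation errors on consecutive levels have bounded ratio, and the scheme returns linearly independent eigenfunctions on each level. Their quasi-biorthogonality assumption is not needed. One application of the contraction principle gives a factorization of the discrete problem, and this reduces the analysis of a correction step to a triangle inequality. Neither spectral approximation theory nor elliptic regularity is used.
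\end{abstract}

\section{Introduction}

Cakoni, Colton, Meng and Monk \cite{cakoni} proposed Steklov eigenvalues of the Helmholtz equation as a means of detecting changes in a scattering medium. The eigenvalue problem is not coercive, and for an absorbing medium it is not selfadjoint. Its finite element approximation was analysed in \cite{liu,bi}.

The multilevel correction method of Lin and Xie \cite{lin} grew out of the two-grid method of Xu and Zhou \cite{xu}. It solves only source problems on fine meshes, and uses their solutions to enrich a fixed coarse space. Non-selfadjoint versions appear in \cite{xiezhang,xiewu,han}. Zhang, Bi and Yang \cite{zby} adapted the method to the present problem, with positive definite source problems, and proved that it attains the accuracy of the finest mesh \cite[Theorem 4.1]{zby}. A full multigrid variant, which we do not consider, was later given in \cite{xxy}.

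The proof in \cite{zby} rests on corner regularity, on the convergence of discrete Neumann-to-Dirichlet operators, and on the Babu\v{s}ka--Osborn theory \cite{babuska}. It carries seven coupled estimates from level to level. To pass from single eigenfunctions to the eigenspace it needs a quasi-biorthogonality assumption (A0), as does \cite{han}. The papers \cite{xiezhang,xiewu} avoid such an assumption by working with gaps between subspaces. They treat a different correction step, whose right-hand side contains no eigenvalue, and they too take the estimates in the enriched spaces from \cite{babuska}.

In this paper we prove all the estimates of \cite[Theorem 4.1]{zby} directly, under the hypotheses listed in the abstract and without (A0). For every trial space that contains the coarse space, we construct a linear map $X$ on the exact eigenspace $M$ that is very close to the identity. The discrete eigenfunctions and their corrections turn out to be orthogonal projections of elements of $X(M)$. Hence the next trial space contains the fine-mesh projection of all of $X(M)$, however badly conditioned the computed basis may be. Only one scalar inequality then has to be iterated, and it involves neither the eigenvalue error nor the dual problem. The same map counts the discrete eigenvalues and gives the final error bounds.

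The ingredients have classical origins. The function $K_\mu u$ below is Sloan's iterated eigenfunction \cite{sloan} (see also \cite{chatelin}). Lemma 2.2 is a form of Schmidt's lemma \cite{vainberg}. Invariant subspaces were constructed by contraction by Stewart \cite{stewart}, and (2.10) is a simple factorization of the kind used by Gohberg and Sigal \cite{gohberg}. The induction over levels is that of \cite{lin}. Our contribution is to combine these ideas into a direct analysis of the correction step. No result of the papers just cited is used in the proofs. We need only the trace and compact embedding theorems, the density of finite element spaces, the Fredholm alternative, the contraction principle and linear algebra.

We write $x\lesssim y$ if $x\le Cy$ with a constant $C$ that depends only on the continuous problem and on the eigenvalue under study.

\section{Preliminary}

Let $\Omega\subset\mathbb{R}^2$ be a bounded Lipschitz polygon, let $k>0$, and let $n\in L^\infty(\Omega)$ be complex valued. The Steklov problem is
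\[
\Delta u+k^2nu=0\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\nu}+\lambda u=0\ \text{ on }\partial\Omega .
\]
Put $V=H^1(\Omega)$, $(u,v)_0=\int_\Omega u\overline v$, $b(u,v)=\int_{\partial\Omega}u\overline v$, and
\[
a(u,v)=(\nabla u,\nabla v)_0-(k^2nu,v)_0,\qquad
\tilde a(u,v)=(\nabla u,\nabla v)_0+(u,v)_0 .
\]
Orthogonality, adjoints and the norm $\|\cdot\|=\|\cdot\|_{1,\Omega}$ refer to the inner product $\tilde a$. We also use the weaker norm
\[
\|v\|_-=\|v\|_{0,\Omega}+\|v\|_{-\frac12,\partial\Omega}\lesssim\|v\| .
\]
On a subspace $W\subset V$, the primal and dual problems ask for nonzero $u,u^*\in W$ and $\mu,\mu^*\in\mathbb{C}$ with
\begin{align}
a(u,v)&=-\mu\, b(u,v), &&\forall v\in W, \tag{2.1}\\
a(v,u^*)&=-\overline{\mu^*}\,b(v,u^*), &&\forall v\in W. \tag{2.2}
\end{align}
The exact problems correspond to $W=V$.

We make two standing assumptions, both from \cite{zby}.
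\begin{itemize}
\item[(H1)] $k^2$ is not a Neumann eigenvalue, so that $a(Af,v)=b(f,v)$, $\forall v\in V$, defines an operator $A:V\to V$.
\item[(H2)] $\lambda$ is an exact eigenvalue of ascent one, that is, $\ker(I+\lambda A)^2=\ker(I+\lambda A)$.
\end{itemize}
Assumption (H1) is implicit in the definition of $A$ in \cite{zby} and is stated in \cite{bi}. Let $M$ be the eigenspace of $\lambda$, let $q=\dim M$, and let $M^*$ be the dual eigenspace of $\lambda^*=\overline\lambda$.

Problem (2.2) is problem (2.1) with $\overline n$ in place of $n$. Complex conjugation shows that (H1) and (H2) hold for $(\overline n,\overline\lambda)$, and that $M^*=\overline M$. \emph{Every primal statement below therefore has a dual counterpart, which needs no separate proof.}

Let $V_h$ be the space of continuous piecewise linear functions on a shape-regular triangulation of size $h$, and let $\tilde P_h$ be the orthogonal projection onto $V_h$. Set
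\[
\delta(W)=\sup_{w\in M,\ \|w\|_{0,\partial\Omega}=1}\ \inf_{v\in W}\|w-v\|,\qquad \delta_h(\lambda)=\delta(V_h),
\]
and define $\delta^*(W)$ and $\delta_h^*(\lambda^*)$ in the same way from $M^*$.

Define $A_1$ and $A_2$ by $\tilde a(A_1f,v)=b(f,v)$ and $\tilde a(A_2f,v)=(f,v)_0$ for all $v\in V$. For the coarse mesh size $H$, put
\[
\eta_1(H)=\sup_{\|f\|_{\frac12,\partial\Omega}=1}\|(I-\tilde P_H)A_1f\|,\qquad
\eta_2(H)=\sup_{\|f\|_{0,\Omega}=1}\|(I-\tilde P_H)A_2f\|,
\]
and $\rho(H)=\max\{\eta_1(H),\eta_2(H)\}$. The operators $A_1:H^{\frac12}(\partial\Omega)\to V$ and $A_2:L^2(\Omega)\to V$ are compact, $M$ is finite-dimensional, and $\tilde P_H\to I$ strongly. Hence $\rho(H)\to0$ and $\delta_H(\lambda)\to0$ as $H\to0$.

Introduce the compact operators on $V$
\[
Bv=A_1(v|_{\partial\Omega}),\qquad K_\mu v=A_2\big((k^2n+1)v\big)-\mu Bv,\qquad K=K_\lambda .
\]
They satisfy $\|Kv\|+\|Bv\|\lesssim\|v\|_-$ and
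\begin{equation}
a(u,v)+\mu b(u,v)=\tilde a(u-K_\mu u,v),\qquad \forall u,v\in V. \tag{2.3}
\end{equation}
In particular $M=\ker(I-K)$.

From now on $W$ is \emph{any} finite-dimensional space with $V_H\subset W\subset V$. We write $P$ for the orthogonal projection onto $W$, and $Q=I-P$. By (2.3), problem (2.1) reads
\begin{equation}
u=PK_\mu u. \tag{2.4}
\end{equation}
The algebraic multiplicity of a discrete eigenvalue is its order as a zero of $\mu\mapsto\det\big((I-PK_\mu)|_W\big)$.

The first lemma is the Aubin--Nitsche argument.

\medskip\noindent
{\bf Lemma 2.1.} For all $v\in V$,
\begin{equation}
\|KQv\|+\|BQv\|\lesssim\|Qv\|_-\le2\rho(H)\|Qv\|. \tag{2.5}
\end{equation}
{\bf Proof.} Since $Qv$ is orthogonal to $V_H$,
\[
b(Qv,f)=\tilde a\big(Qv,(I-\tilde P_H)A_1f\big),\qquad (Qv,g)_0=\tilde a\big(Qv,(I-\tilde P_H)A_2g\big).
\]
Take suprema over $\|f\|_{\frac12,\partial\Omega}=1$ and $\|g\|_{0,\Omega}=1$. \hfill$\Box$

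\medskip
Let $\Pi$ be the orthogonal projection onto $M$. Assumptions (H1) and (H2) enter only through the next lemma.

\medskip\noindent
{\bf Lemma 2.2.} The operator $J=I-K+B\Pi$ is invertible on $V$. Every $w\in M$ satisfies $w=J^{-1}Bw$, so that $\|w\|\lesssim\|w\|_{0,\partial\Omega}$. Moreover, $w^*=(J^*)^{-1}w$ belongs to $M^*$, and $b(w,w^*)=\|w\|^2$.

\smallskip\noindent
{\bf Proof.} Suppose that $Jv=0$. By (2.3), $(I+\lambda A)v=-A\Pi v=\lambda^{-1}\Pi v\in M$. Now (H2) gives $v\in M$ and $\Pi v=0$, so $v=0$. Since $J-I$ is compact, $J$ is invertible.

For $w\in M$ we have $Jw=Bw$, and therefore $b(w,w^*)=\tilde a(Jw,w^*)=\|w\|^2$. Finally, $(I-K)v=J(v-\Pi v)$ for every $v\in V$. Thus $\tilde a((I-K)v,w^*)=\tilde a(v-\Pi v,w)=0$, which by (2.3) says that $w^*\in M^*$. \hfill$\Box$

\medskip
Put $\kappa=\|J^{-1}\|$ and $r=1/(6\kappa\|B\|)$. Lemma 2.2 gives $\kappa\|B\|\ge1$, so $r\le\frac16$. The following lemma is the core of the paper.

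\medskip\noindent
{\bf Lemma 2.3.} There is $H_0>0$ such that, for $H\le H_0$ and every $W$ as above, there is a linear map $X:M\to V$ with
\begin{equation}
\|Xw-w\|\lesssim\rho(H)\|Qw\|,\qquad\forall w\in M, \tag{2.6}
\end{equation}
and with the following property. If $(\mu,u)$ solves (2.1) and $|\mu-\lambda|\le r$, then for some $w\in M$
\begin{equation}
K_\mu u=Xw,\qquad u=PXw. \tag{2.7}
\end{equation}
Furthermore, (2.1) has exactly $q$ eigenvalues in the disc $|\mu-\lambda|\le r$, counted with algebraic multiplicity.

\smallskip\noindent
{\bf Proof.} By (2.5) we can choose $H_0$, independently of $W$, so that $\|KQ\|+\|BQ\|\le r/(2\kappa)$. Let $I_M:M\to V$ be the inclusion. For $|t|\le r$ and linear $X:M\to V$ with $\|X-I_M\|\le r$, define
\begin{equation}
\begin{aligned}
D(X,t)&=I-K_{\lambda+t}P+BPX\Pi\\
&=J+KQ-BQ\Pi+tBP+BP(X-I_M)\Pi .
\end{aligned}\tag{2.8}
\end{equation}
Then $\kappa\|D(X,t)-J\|\le\frac r2+2r\kappa\|B\|<\frac12$. Hence $D(X,t)$ is invertible, and $\|D(X,t)^{-1}\|\le2\kappa$.

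The map
\[
X\longmapsto I_M-D(X,0)^{-1}KQI_M
\]
sends the ball $\|X-I_M\|\le r$ into itself, because $2\kappa\|KQ\|\le r$. By the identity $D_1^{-1}-D_2^{-1}=D_1^{-1}(D_2-D_1)D_2^{-1}$, its Lipschitz constant is at most $(2\kappa)^2\|B\|\,\|KQ\|\le\frac13$. Let $X$ be its fixed point. Then
\begin{equation}
D(X,0)(Xw-w)=-KQw,\qquad\forall w\in M, \tag{2.9}
\end{equation}
and (2.6) follows from (2.5).

Since $w=Kw$ for $w\in M$, we have $D(X,0)w=KQw+BPXw$. Adding this to (2.9) gives $D(X,0)X=BPX$, and so $D(X,t)X=(1+t)BPX$. Substituting in the first line of (2.8), we obtain the factorization
\begin{equation}
I-K_{\lambda+t}P=D(X,t)\Big(I-\frac{X\Pi}{1+t}\Big),\qquad |t|\le r. \tag{2.10}
\end{equation}

Let $(\mu,u)$ solve (2.1) with $t=\mu-\lambda$ and $|t|\le r$, and put $v=K_\mu u$. By (2.4), $Pv=u$, so $(I-K_\mu P)v=0$. Now (2.10) gives $v=Xw$ with $w=\Pi v/(1+t)$. This proves (2.7).

To count the eigenvalues, note that each of the three operators in (2.10) is the identity plus an operator whose range lies in the finite-dimensional space $KW+BW+XM$. Taking determinants and using $\det(I-ST)=\det(I-TS)$, we find
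\[
\det\big((I-PK_{\lambda+t})|_W\big)=\frac{\det D(X,t)}{(1+t)^q}\,\det\big(tI_M-\Pi(X-I_M)\big),
\]
where the last determinant is taken on $M$. The fraction has no zeros or poles in $|t|\le r$. The last factor is a polynomial of degree $q$, and all its zeros lie in this disc because $\|\Pi(X-I_M)\|\le r$. \hfill$\Box$

\medskip
The Galerkin error estimates can now be read off from (2.7), uniformly in $W$.

\medskip\noindent
{\bf Lemma 2.4.} After decreasing $H_0$ if necessary, the following holds for $H\le H_0$ and every $W$. Let $(\mu,u)$ solve (2.1) with $|\mu-\lambda|\le r$ and $\|u\|_{0,\partial\Omega}=1$. Then there is $w\in M$ with $\|w\|_{0,\partial\Omega}=1$ such that
\begin{equation}
\|u-w\|\lesssim\delta(W),\quad \|u-w\|_-\lesssim\rho(H)\delta(W),\quad |\mu-\lambda|\lesssim\delta(W)\delta^*(W). \tag{2.11}
\end{equation}
{\bf Proof.} Take $w$ from (2.7) and put $s=\|w\|_{0,\partial\Omega}$. Since $u-w=P(Xw-w)-Qw$, estimates (2.5) and (2.6) give
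\[
\|u-w\|\lesssim s\,\delta(W),\qquad\|u-w\|_-\lesssim s\,\rho(H)\delta(W).
\]
As $\delta(W)\le\delta_H(\lambda)\to0$, the trace theorem gives $|1-s|\le s/2$ for small $H$. Thus $\frac23\le s\le2$, and by Lemma 2.2 we have $1\lesssim\|w\|\lesssim1$ and $\|u\|\lesssim1$.

Let $w^*$ be as in Lemma 2.2, so that $\|w^*\|\lesssim1$. By the dual equation, (2.3) and (2.7),
\[
(\mu-\lambda)\,b(u,w^*)=\tilde a(u-K_\mu u,w^*)=-\tilde a(QXw,Qw^*).
\]
By (2.6), the right-hand side has modulus $\lesssim\delta(W)\delta^*(W)$. On the left, $b(u,w^*)=\|w\|^2+b(u-w,w^*)$ is bounded away from zero for small $H$. This proves the eigenvalue estimate.

It remains to normalize $w$. We have
\[
|1-s^2|=|\mathrm{Re}\,b(u-w,u+w)|\lesssim\|u-w\|_-\,\|u+w\|\lesssim\rho(H)\delta(W).
\]
Hence $\|w-w/s\|\lesssim\rho(H)\delta(W)$, and we may replace $w$ by $w/s$. \hfill$\Box$

\section{One correction step}

We now recall the correction step of \cite{zby} and estimate its effect. Let $V_H=V_{h_1}\subset V_{h_2}\subset\dots\subset V_{h_N}$ be nested finite element spaces, and put $V_{H,h_1}=V_H$.

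To \emph{solve the eigenvalue problems on} $V_{H,h_l}$ means to compute eigenpairs
\[
(\lambda^c_{j,h_l},u^c_{j,h_l})\ \text{ of (2.1)},\qquad(\lambda^{c*}_{j,h_l},u^{c*}_{j,h_l})\ \text{ of (2.2)},\qquad j=1,\dots,q,
\]
with $W=V_{H,h_l}$, for the $q$ eigenvalues nearest to $\lambda$ and to $\lambda^*$ respectively. For $H\le H_0$, Lemma 2.3 shows that these are the eigenvalues within distance $r$ of $\lambda$ and of $\lambda^*$. The eigenfunctions are normalized in $L^2(\partial\Omega)$.

In \cite{zby} each of the two computed families spans the corresponding $q$-dimensional discrete generalized eigenspace. Accordingly, \emph{each family is taken to be linearly independent}. If a discrete eigenvalue in the disc is defective, then no such family exists, the scheme is not defined, and we make no claim. Assumption (A0) of \cite{zby} serves to make these bases uniformly well conditioned. We impose no such condition.

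\medskip\noindent
{\bf Algorithm 3.1} (One Correction Step \cite{zby}).

\noindent{\bf Step 1.} For $j=1,\dots,q$, compute $\tilde u_j,\tilde u_j^*\in V_{h_{l+1}}$ such that, for all $v\in V_{h_{l+1}}$,
\begin{align}
\tilde a(\tilde u_j,v)&=-\lambda^c_{j,h_l}b(u^c_{j,h_l},v)+\big((k^2n+1)u^c_{j,h_l},v\big)_0, \tag{3.1}\\
\tilde a(v,\tilde u^*_j)&=-\overline{\lambda^{c*}_{j,h_l}}\,b(v,u^{c*}_{j,h_l})+\big(v,(k^2\overline n+1)u^{c*}_{j,h_l}\big)_0. \tag{3.2}
\end{align}
{\bf Step 2.} Solve the eigenvalue problems on
\[
V_{H,h_{l+1}}=V_H+\mathrm{span}\{\tilde u_1,\dots,\tilde u_q,\tilde u_1^*,\dots,\tilde u_q^*\}.
\]

The bar over $n$ in (3.2) is missing in \cite[(3.3)]{zby}. For complex $n$ it is needed in order that the exact dual eigenpairs satisfy the equation. With it, (3.2) is (3.1) for the coefficient $\overline n$.

\medskip\noindent
{\bf Theorem 3.1.} Assume (H1), (H2) and $H\le H_0$. Let the input of Algorithm 3.1 be obtained by solving the eigenvalue problems on $V_{H,h_l}$, with linearly independent eigenfunctions in each family. Then
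\begin{align}
\delta(V_{H,h_{l+1}})&\le\delta_{h_{l+1}}(\lambda)+C_0\,\rho(H)\,\delta(V_{H,h_l}), \tag{3.3}\\
\delta^*(V_{H,h_{l+1}})&\le\delta^*_{h_{l+1}}(\lambda^*)+C_0\,\rho(H)\,\delta^*(V_{H,h_l}), \tag{3.4}
\end{align}
where $C_0$ is the constant in (2.6).

\smallskip\noindent
{\bf Proof.} Apply Lemma 2.3 with $W=V_{H,h_l}$, and let $w_j\in M$ correspond to $(\lambda^c_{j,h_l},u^c_{j,h_l})$ in (2.7). The functions $u^c_{j,h_l}=PXw_j$ are linearly independent, so $w_1,\dots,w_q$ is a basis of $M$. By (3.1) and (2.7),
\[
\tilde u_j=\tilde P_{h_{l+1}}K_{\lambda^c_{j,h_l}}u^c_{j,h_l}=\tilde P_{h_{l+1}}Xw_j .
\]
By linearity, $\tilde P_{h_{l+1}}Xw\in V_{H,h_{l+1}}$ for \emph{every} $w\in M$. Moreover,
\[
\|w-\tilde P_{h_{l+1}}Xw\|\le\|w-\tilde P_{h_{l+1}}w\|+\|w-Xw\|\le\|w-\tilde P_{h_{l+1}}w\|+C_0\rho(H)\|Qw\|.
\]
Taking the supremum over $\|w\|_{0,\partial\Omega}=1$ gives (3.3). Estimate (3.4) is its dual counterpart. \hfill$\Box$

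\medskip\noindent
{\bf Remark 3.1.} The one-step theorem of \cite{zby} also allows inputs $(\mu_j,u_j)$ that are not Galerkin eigenpairs and are merely close to normalized exact pairs $(\lambda,w_j)$. The multigrid scheme never produces such inputs. For them, the identity $K_{\mu_j}u_j-w_j=K(u_j-w_j)-(\mu_j-\lambda)Bu_j$ gives
\[
\|\tilde u_j-w_j\|\lesssim\delta_{h_{l+1}}(\lambda)+\|u_j-w_j\|_-+|\mu_j-\lambda| .
\]
If the $w_j$ form a uniformly well conditioned basis, as in \cite[(3.23)]{zby}, this bounds $\delta(V_{H,h_{l+1}})$. The estimates of that theorem then follow from Lemma 2.4.

\section{Multigrid correction scheme for the Steklov eigenvalue problem}

Repeating the correction step gives the scheme of \cite{zby}.

\medskip\noindent
{\bf Algorithm 4.1} (Multigrid Correction Scheme \cite{zby}).

\noindent{\bf Step 1.} Choose $V_H=V_{h_1}\subset\dots\subset V_{h_N}$ so that, for a fixed $\beta$ and all $l<N$,
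\begin{equation}
\delta_{h_l}(\lambda)\le\beta\,\delta_{h_{l+1}}(\lambda),\qquad\delta^*_{h_l}(\lambda^*)\le\beta\,\delta^*_{h_{l+1}}(\lambda^*). \tag{4.1}
\end{equation}
{\bf Step 2.} Solve the eigenvalue problems on $V_H$.

\noindent{\bf Step 3.} Carry out Algorithm 3.1 for $l=1,\dots,N-1$.

\medskip
Condition (4.1) is one half of the two-sided condition \cite[(3.1)]{zby}.

\medskip\noindent
{\bf Theorem 4.1.} Assume (H1), (H2) and (4.1). Let $H\le H_0$ be so small that $2C_0\beta\rho(H)\le1$. Let the eigenpairs be computed by Algorithm 4.1, with linearly independent eigenfunctions in each family on each level. Then for $j=1,\dots,q$ there are $u_j\in M$ and $u_j^*\in M^*$, of unit norm in $L^2(\partial\Omega)$, such that
\begin{align}
\|u^c_{j,h_N}-u_j\|_{1,\Omega}&\lesssim\delta_{h_N}(\lambda), \tag{4.2}\\
\|u^{c*}_{j,h_N}-u^*_j\|_{1,\Omega}&\lesssim\delta^*_{h_N}(\lambda^*), \tag{4.3}\\
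\|u^c_{j,h_N}-u_j\|_{-\frac12,\partial\Omega}+\|u^c_{j,h_N}-u_j\|_{0,\Omega}&\lesssim\rho(H)\,\delta_{h_N}(\lambda), \tag{4.4}\\
\|u^{c*}_{j,h_N}-u^*_j\|_{-\frac12,\partial\Omega}+\|u^{c*}_{j,h_N}-u^*_j\|_{0,\Omega}&\lesssim\rho(H)\,\delta^*_{h_N}(\lambda^*), \tag{4.5}\\
|\lambda^c_{j,h_N}-\lambda|&\lesssim\delta_{h_N}(\lambda)\,\delta^*_{h_N}(\lambda^*). \tag{4.6}
\end{align}
The constants do not depend on $H$, on $N$, or on the choice of the computed eigenfunctions.

\smallskip\noindent
{\bf Proof.} We claim that $\delta(V_{H,h_l})\le2\delta_{h_l}(\lambda)$ for all $l$. This is clear for $l=1$. If it holds for $l$, then (3.3) and (4.1) give
\[
\delta(V_{H,h_{l+1}})\le\big(1+2C_0\beta\rho(H)\big)\delta_{h_{l+1}}(\lambda)\le2\delta_{h_{l+1}}(\lambda).
\]
In the same way, $\delta^*(V_{H,h_l})\le2\delta^*_{h_l}(\lambda^*)$. Now apply Lemma 2.4 and its dual counterpart with $W=V_{H,h_N}$. \hfill$\Box$

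\medskip\noindent
{\bf Remark 4.1.} In \cite{zby} the weak-norm estimates carry the factors $\eta(H)=\max\{\eta_0,\eta_1,\eta_2\}$ and $\eta^*(H)=\max\{\eta^*_0,\eta^*_1,\eta^*_2\}$. Here $\eta_0$ is defined like $\eta_1$ with $A$ in place of $A_1$, and the stars refer to the adjoint source problems. The forms $\tilde a$, $b$ and $(\cdot,\cdot)_0$ are Hermitian, so $\eta_1^*=\eta_1$ and $\eta_2^*=\eta_2$. Hence $\rho(H)\le\min\{\eta(H),\eta^*(H)\}$, and (4.2)--(4.6) contain all seven estimates of \cite[Theorem 4.1]{zby}. A sufficiently fine coarsest mesh is also required there, in order to sum a geometric series with ratio proportional to $\eta^*(H)$. Numerical experiments with the scheme can be found in \cite[Section 5]{zby}.

\end{document}
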